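# Eigenvector Overlaps of Incremental PCA for General Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental PCA reads $M$ samples in dimension $N$ one at a time and, after each, keeps only the $r$ leading eigenpairs of its running covariance matrix. We compute the overlaps of its output with the population eigenvectors and with those of the full sample covariance matrix. We assume $r=o(N)$ and samples $\Sigma^{1/2}g$, where $g$ has independent sub-Gaussian coordinates and $\Sigma$ is well conditioned, with any limiting spectrum. When $\Sigma$ has no upper outlier and $M/N\to t$, both overlaps, summed over spectral windows, are expressed through one function obtained from a scalar equation. If the spectrum has a power-law upper edge, the limiting explained variance approaches its optimum only at rate $1/\log t$. When $\Sigma$ has one upper outlier, and the data are Gaussian or the outlier's eigenvector is delocalised, we find the recovery time to leading order and an explicit learning curve.

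## 1. Introduction

Let $\Sigma$ be a deterministic $N\times N$ covariance matrix and let $x_k=\Sigma^{1/2}g_k$, $k\ge1$, be a stream of samples. We measure time by $t=M/N$, where $M$ is the number of samples read. We compare the sample covariance matrix
$$R_t:=\frac1N\sum_{k\le Nt}x_kx_k^T$$
with the matrix stored by Incremental PCA of rank $r$,
$$\tilde R_0=0,\qquad \tilde R_{t+1/N}=\Big[\tilde R_t+\frac1N\,x_{Nt+1}x_{Nt+1}^T\Big]_r .\tag{1.1}$$
Here $[\,\cdot\,]_r$ keeps the $r$ largest eigenvalues and their eigenvectors. The eigenpairs of $R_t$ are $(\lambda_j,v_j)_{j\le N}$ and those of $\tilde R_t$ are $(\tilde\lambda_i,\tilde v_i)_{i\le r}$, in decreasing order. Throughout, $N\to\infty$ and, for a fixed $c_0>0$:

- The $g_k$ are i.i.d. Their coordinates are real, independent and centred, with variance one and sub-Gaussian norm at most $1/c_0$.
- The eigenvalues $\sigma_1\ge\dots\ge\sigma_N$ of $\Sigma$ lie in $[c_0,1/c_0]$. Their empirical distribution converges to a measure $\nu$, whose support has maximum $\sigma_+$.
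- Either $\sigma_1\to\sigma_+$ (*no outlier*), or $\sigma_2\to\sigma_+$ and $\sigma_1\to(1+\theta)\sigma_+$ with $\theta>0$ (*one outlier*). In the second case $u$ is the leading unit eigenvector of $\Sigma$. In the first case we set $u=0$.
- The rank satisfies $\kappa:=r/N\to0$. It may be fixed or grow.

Put $\Pi:=I-uu^T$, $\operatorname{tr}F:=N^{-1}\operatorname{Tr}(\Pi F)$ and $\bar\sigma:=\|\Pi\Sigma\|$. Since (1.1) commutes with scaling, we normalise $\operatorname{tr}\Sigma=1$. Scalars are identified with multiples of the identity.

Attal and Allez [4] computed the overlaps between the singular vectors of a Gaussian matrix and those of a macroscopic submatrix, and named Incremental PCA as an intended application. Their formulas describe how eigenvectors move when data are added. The algorithm also discards an eigenpair after every sample, so its output is not a function of the covariance matrix of any subsample. Moreover, PCA is of interest when the features are correlated, whereas the noise in [4] is white. We treat truncation and correlation together.

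The recursion (1.1) goes back to [15, 9, 2] and is a standard method of online PCA [11]. Arora, Cotter and Srebro [3] report its very good empirical performance and its lack of guarantees, and give a two-point distribution on which it fails. The survey [7] presents the truncation as a heuristic, and deterministic error bounds can be found in [24]. Much more is known about Oja's rule and related methods, including rates [6, 1] and high-dimensional limits in spiked models [23, 8, 13]. For the full matrix $R_t$, overlaps with the population eigenvectors were found by Ledoit and Péché [17], and outliers are described in [5, 19]. None of these works determines the overlaps produced by (1.1).

We borrow two ideas. Following all quadratic statistics of an iterate and closing their evolution by a Volterra equation comes from work on stochastic gradient descent [18, 12]. Following a resolvent along characteristics is the method of [4]. The difficulty specific to (1.1) is that its effective step size is a random $r\times r$ matrix, which is singular at time zero and is itself driven by the eigenvectors. We prove that, in the absence of an outlier, this matrix stays close to a scalar for polynomially long times.

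Section 2 gives the exact dynamics and the limiting equation, whose solution defines two functions $\ell(t)$ and $s(\ell)$. Section 3 states the results, and the appendices contain the proofs. All the results involve the function
$$V(\sigma,t):=\frac{\sigma}{1+\ell}\int_0^1e^{2\sigma(s(\ell)-s(v\ell))}\,dv,\qquad \ell=\ell(t).\tag{1.2}$$

- Without outlier, $V$ is the rescaled squared overlap of each $\tilde v_i$ with the population eigenvectors, averaged near the eigenvalue $\sigma$ (Theorem 1). A contour integral of $V$ gives the overlaps with the $v_j$ (Theorem 2).
- If in addition $\nu$ has a power-law upper edge, a relative loss $\varepsilon$ of explained variance requires $t=e^{\Theta(1/\varepsilon)}$, the limit $N\to\infty$ being taken first (Corollary 1). Ordinary PCA needs only $t=O(\varepsilon^{-2})$.
- With one outlier, and Gaussian data or delocalised $u$, recovery takes place when $V(\sigma_1,t)$ is of order $N/r$. It follows a curve that depends only on $\theta$ (Theorem 3).

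We do not treat ranks proportional to $N$ or updates by blocks of samples.

## 2. Dynamics of the Stored Eigenvalues and Eigenvectors

Write $\tilde R_t=U\Lambda U^T$, where $U$ is $N\times r$ with orthonormal columns and $\Lambda$ is symmetric, not necessarily diagonal. Let $x$ be the next sample, and set
$$\xi:=U^Tx,\qquad x_\perp:=x-U\xi,\qquad \rho^2:=|x_\perp|^2/N .$$
A superscript $+$ denotes the value after the update. The following is a form of the classical rank-one update formulas [10] that involves no differences of stored eigenvalues.

**Lemma 1.** *Suppose $0<\rho^2<\tilde\lambda_r$, and let $y$ be the discarded eigenvalue. Then $y\le\rho^2$. Put*
$$\eta:=(\Lambda-y)^{-1}\xi,\qquad \chi:=\frac{\xi^T\eta}N,\qquad \gamma:=\Big(1+\frac{y|\eta|^2}{N(1+\chi)}\Big)^{1/2}.$$
*Then $y=\rho^2/(1+\chi)$, and one can take*
$$U^+=U+\frac{p\,\eta^T}N,\qquad p:=\frac1{\gamma(1+\chi)}\Big(x_\perp-\frac{y}{1+\gamma}U\eta\Big),\tag{2.1}$$
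$$N(\Lambda^+-\Lambda)=\xi\xi^T+\frac{y}{1+\gamma}(\xi\eta^T+\eta\xi^T)+\frac{y^2\chi}{(1+\chi)(1+\gamma)^2}\,\eta\eta^T.\tag{2.2}$$

In high dimension $y$ is close to one, so we set $K:=\Lambda-1$. For symmetric $F$ let $B(F):=U^TFU$, and abbreviate $B:=B(\Sigma)$. Write $\operatorname{sym}Z:=(Z+Z^T)/2$. Up to errors bounded in Appendix C, the drifts of $K$ and of $B(F)$, for $F=\Pi F\Pi$, are
$$\begin{aligned}\mathcal D_K&:=B+\operatorname{sym}(BK^{-1}),\\ \mathcal D(F)&:=2\operatorname{sym}\big[U^TF(\Sigma U-UB)K^{-1}\big]+\operatorname{sym}\big[(\operatorname{tr}(\Sigma F)-B(F))K^{-1}BK^{-1}\big].\end{aligned}\tag{2.3}$$

This hierarchy has a solution in which all the $r\times r$ matrices are scalar. We parametrise it by the value $\ell\ge0$ of $K$. Let
$$\frac{ds}{d\ell}=\Big(\int_0^1\operatorname{tr}\big(\Sigma^2e^{2(s(\ell)-s(v\ell))\Sigma}\big)\,dv\Big)^{-1},\qquad \frac{dt}{d\ell}=\ell\,\frac{ds}{d\ell},\qquad s(0)=t(0)=0.\tag{2.4}$$
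Define $V$ by (1.2), and set
$$\mu:=1+\ell,\qquad w:=\ell\mu,\qquad \langle F\rangle_t:=\operatorname{tr}\big(FV(\Sigma,t)\big),\qquad b:=\langle\Sigma\rangle_t .$$

**Lemma 2.** *Equation (2.4) has a unique solution with $s$ nondecreasing. It converges locally uniformly to the solution in which $\operatorname{tr}$ is replaced by integration against $\nu$. We have $\langle I\rangle_t=1$, $c_0\le b\le\bar\sigma$, and, with dots for time derivatives,*
$$\dot\ell=\frac{b\mu}{\ell},\qquad \dot s=\frac1\ell,\qquad \frac{\dot w}w=b\Big(\frac2\ell+\frac1{\ell^2}\Big),\qquad \partial_t(wV)=\frac{2\sigma}\ell\,wV+\sigma\dot\ell.\tag{2.5}$$
*In particular $\ell\asymp t+\sqrt t$ and $d\log\mu/ds=b$. Finally, $\bar\sigma-b\to0$ as $\min(t,N)\to\infty$.*

## 3. Limiting Behaviour of the Overlaps

An event is *overwhelming* if its complement has probability $O(N^{-n})$ for every $n$.

### 3.1 The General Case

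In this subsection $\Sigma$ has no outlier. We start with the population eigenvectors.

**Theorem 1.** *Fix $t_*,D,\delta>0$, and let $F$ be deterministic and symmetric with $\|F\|\le1$. With overwhelming probability, for all $t_*\le t\le(N/r)^D$,*
$$\max_{i\le r}\Big|\frac{\tilde\lambda_i}{\mu(t)}-1\Big|+\Big\|\big(\langle\tilde v_i,F\tilde v_j\rangle\big)_{i,j\le r}-\operatorname{tr}\big(FV(\Sigma,t)\big)\Big\|\le\Big(\frac rN\Big)^{1/2-\delta}.$$

Take for $F$ a spectral projector of $\Sigma$. The theorem then says that $N$ times the squared overlap of $\tilde v_i$ with a population eigenvector is $V(\sigma,t)$ on average near $\sigma$. This profile depends neither on $i$ nor on $r$.

We next compare $\tilde R_t$ with $R_t$. From here to the end of the subsection, $V$ and $b$ are built from $\nu$. Let
$$\psi(\sigma):=\int\frac{\sigma'\,\nu(d\sigma')}{\sigma-\sigma'},\qquad \mathcal Z(\sigma):=\sigma\,(t+\psi(\sigma)).$$
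For $z<0$, let $\omega(z)$ be the unique negative solution of $\mathcal Z(\omega)=z$. This is the Marchenko-Pastur equation for $R_t$ [21].

**Theorem 2.** *Let $M/N\to t\in(0,\infty)$. The measures $\sum_{j\le N}\langle\tilde v_i,v_j\rangle^2\,\delta_{\lambda_j}$ converge weakly in probability, uniformly in $i\le r$, to the probability measure $\pi_t$ given by*
$$\int\frac{\pi_t(d\lambda)}{z-\lambda}=\frac1{2\pi \mathrm i}\oint V(\sigma,t)\,\frac{t+\psi(\sigma)}{\mathcal Z(\sigma)-z}\Big(\frac1{\omega(z)}-\frac1\sigma\Big)\,d\sigma,\qquad z<0.\tag{3.1}$$
*The contour is any sufficiently large positively oriented circle centred at zero.*

Theorem 1 also measures the statistical cost of truncation.

**Corollary 1.** *If $M/N\to t\in(0,\infty)$, then $\langle v,\Sigma v\rangle\to b(t)$ in probability, uniformly over unit vectors $v$ in the range of $\tilde R_t$. If $\nu([\sigma_+-y,\sigma_+])\sim c\,y^d$ as $y\downarrow0$, with $c,d>0$, then*
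$$1-\frac{b(t)}{\sigma_+}\sim\frac{d}{2\log t}\qquad(t\to\infty).$$

A relative loss $\varepsilon$ is thus first reached at $t=\exp\big((d/2+o(1))/\varepsilon\big)$, and no choice of $r=o(N)$ improves this. By contrast, $\|R_t/t-\Sigma\|\le C/\sqrt t$ with overwhelming probability for $t\ge1$ [22, Theorem 4.6.1]. So $v_1$ reaches the same accuracy at $t=O(\varepsilon^{-2})$.

### 3.2 The Case of One Outlier

Let $T$ be the first time at which $V(\sigma_1,T)=N/r$. Define the increasing function $Q:[0,\infty)\to[0,1)$ by
$$\tau=\frac1{2\theta}\int_0^{Q(\tau)}y^{\frac1{2\theta}-1}(1-y)^{-\frac{1+3\theta}{2\theta}}\,dy.\tag{3.2}$$

**Theorem 3.** *Suppose that $\Sigma$ has one outlier, and that the $g_k$ are Gaussian or $\|u\|_\infty\to0$. Then $T=(N/r)^{1/(2\theta)+o(1)}$. There is a tight sequence of random variables $Y_N\ge0$ such that, for every fixed $\tau_*$,*
$$\max_{1\le t\le\tau_*T}\Big|\langle\tilde v_1,u\rangle^2-Q\big(Y_N^{1/(2\theta)}\,t/T\big)\Big|\longrightarrow0\quad\text{in probability.}$$
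*The same holds for $\sum_{i\le r}\langle\tilde v_i,u\rangle^2$. If $r$ is fixed, $Y_N$ converges in law to $\chi^2_r/r$. If $r\to\infty$, it converges in probability to $1$.*

Given $\theta$, the rest of the spectrum affects the time scale $T$ but not the shape of the curve. At times of order $T$ we have $\langle v_1,u\rangle^2\to1$, so the same curve describes $\langle\tilde v_1,v_1\rangle^2$.

### 3.3 The Marchenko-Pastur Case

For $\Sigma=I$, equation (2.4) is solved by $s=\log(1+\ell)$, so that
$$\ell-\log(1+\ell)=t,\qquad V(\sigma,t)=\frac\sigma\ell\int_1^{1+\ell}y^{2\sigma-2}\,dy .$$
Write $z=1+t+t\beta+1/\beta$ with $|\beta|<t^{-1/2}$. The only pole of the integrand in (3.1) is $\sigma=1+\beta$, and its residue gives
$$\int\frac{\pi_t(d\lambda)}{z-\lambda}=\frac{\beta}{1+\beta}V(1+\beta,t)=\frac{\beta}{2\beta+1}\,\frac{(1+\ell)^{2\beta+1}-1}{\ell}.$$
This function is bounded and analytic off the Marchenko-Pastur interval. At $z=\lambda+\mathrm i0$, with $\lambda=1+t+2\sqrt t\cos\varphi$ and $0<\varphi<\pi$, we have $\beta=e^{-\mathrm i\varphi}/\sqrt t$. We apply Stieltjes inversion and divide by the Marchenko-Pastur density $\sqrt t\sin\varphi/(\pi\lambda)$. The average of $N\langle\tilde v_i,v_j\rangle^2$ over $\lambda_j$ near $\lambda$ is then
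$$\bar V(\lambda,t)=\frac{\lambda}{t\,\ell\sin\varphi}\int_1^{1+\ell}y^{2\cos\varphi/\sqrt t}\,\sin\Big(\varphi+\frac{2\sin\varphi}{\sqrt t}\log y\Big)\,dy .$$
This is the counterpart, for the truncated dynamics, of the Cauchy-like formulas of [4].

For $\Sigma=I+\theta uu^T$, the same expression for $V$ gives $T\sim\big(\frac{1+2\theta}{1+\theta}\frac Nr\big)^{1/(2\theta)}$.

## Appendices

### A. The Update Formula

We prove Lemma 1. Let $\hat x:=x_\perp/|x_\perp|$. In the basis $(U,\hat x)$, the matrix $\tilde R_t+xx^T/N$ reads
$$\begin{pmatrix}\Lambda+\xi\xi^T/N&\rho\xi/\sqrt N\\ \rho\xi^T/\sqrt N&\rho^2\end{pmatrix}.$$
Its smallest eigenvalue satisfies $y\le\rho^2<\tilde\lambda_r$, and it is simple by interlacing. Hence $A_0:=\Lambda+\xi\xi^T/N-y$ is positive definite. The eigenvector is $(-h,1)$, where $A_0h=\rho\xi/\sqrt N$ and $h^TA_0h=\rho^2-y$. The Sherman-Morrison formula gives
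$$h=\frac{\rho\,\eta}{\sqrt N(1+\chi)},\qquad y=\frac{\rho^2}{1+\chi},\qquad \gamma^2=1+|h|^2 .$$
The block matrix minus $y$ equals $(I\ \ h)^TA_0(I\ \ h)$. We may therefore take
$$U^+=(U+\hat xh^T)(I+hh^T)^{-1/2},\qquad \Lambda^+-y=(I+hh^T)^{1/2}A_0(I+hh^T)^{1/2}.$$
Substituting $(I+hh^T)^{1/2}=I+\frac{hh^T}{1+\gamma}$ and $(I+hh^T)^{-1/2}=I-\frac{hh^T}{\gamma(1+\gamma)}$ gives (2.1) and (2.2). ∎

### B. The Limiting Equation

#### B.1 Solving the Equation

We prove Lemma 2. Consider nondecreasing $1$-Lipschitz functions $s$ with $s(0)=0$. Since $\operatorname{tr}\Sigma^2\ge1$, the right side of the first equation in (2.4) lies in $(0,1]$. For bounded $\ell$, it is Lipschitz in $s$ for the uniform norm on $[0,\ell]$. Picard iteration gives existence and uniqueness, and Gronwall's lemma gives convergence as $N\to\infty$.

Equation (2.4) says that $ds/d\ell=1/(b\mu)$. Also $wV=\sigma\int_0^\ell e^{2\sigma(s(\ell)-s(\ell'))}d\ell'$. These two facts give (2.5). They also give $\frac d{d\ell}\operatorname{tr}(wV)=2\ell+1=\frac{dw}{d\ell}$. Thus $\langle I\rangle_t=1$, and so $c_0\le b\le\bar\sigma$.

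By (1.2), $\langle\cdot\rangle_t$ is a mixture of the probability measures obtained by weighting $\operatorname{tr}$ with $\sigma e^{2y\sigma}$, $y\ge0$. Those with $y\le y_0$ have total weight at most $e^{2y_0/c_0}/\mu$. The mean of the weighted measure increases with $y$. At $y=y_0$ it is arbitrarily close to $\sigma_+$ if we take first $y_0$ and then $N$ large. Since $\bar\sigma\to\sigma_+$, the last claim follows. ∎

#### B.2 Large Times

The first part of Corollary 1 follows from Theorem 1 with $F=c_0\Sigma$. For the second, put
$$I_n(y):=\int(\sigma_+-\sigma)^n\,\sigma\, e^{-2y(\sigma_+-\sigma)}\,\nu(d\sigma).$$
Writing $s'=s(\ell')$, we have
$$\sigma_+-b=\frac{\int_0^\ell I_1(s-s')\,e^{-2\sigma_+s'}\,d\ell'}{\int_0^\ell I_0(s-s')\,e^{-2\sigma_+s'}\,d\ell'} .$$
The edge assumption gives $I_0(y)\sim c\,\sigma_+\Gamma(d+1)(2y)^{-d}$ and $I_1(y)\sim\frac d{2y}I_0(y)$. Hence $I_n(s-s')/I_n(s)$ tends to $1$ for fixed $s'$, and it is at most $C(1+s')^{d+n}$. Moreover $e^{-2\sigma_+s'}d\ell'\le Ce^{-\sigma_+s'}ds'$. By dominated convergence, $\sigma_+-b\sim d/(2s)$. Finally $\log t\sim\log\mu\sim\sigma_+s$. ∎

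### C. Estimates for One Step

#### C.1 Conventions and Tools

Fix $D>0$ and $\delta\in(0,1/50]$. All times are multiples of $1/N$ and at most $\kappa^{-D}$, so there are polynomially many of them. Set
$$\phi:=\kappa^{-\delta},\qquad \epsilon:=\sqrt{\phi\kappa},\qquad L:=\log(1/\kappa),\qquad t_0:=\phi^2\epsilon^2,\qquad \ell_0:=\ell(t_0)\asymp\phi\epsilon .$$
Then $N\epsilon^2=\phi r\ge N^\delta$, and every power of $L$ is $o(\phi)$. By Lemma 2,
$$dt\asymp\frac\ell\mu\,d\ell,\qquad ds\asymp\frac{d\ell}\mu,\qquad s\le CL,\qquad\int_{t_0}^\infty\frac{dt}{\ell^2}\le CL .$$
We write sums over steps as integrals, random quantities being constant between steps. This is harmless after $t_0$: since $N\ell_0^2\to\infty$, the deterministic weights vary by a factor $1+o(1)$ in one step.

The Hanson-Wright inequality [20] states that, for a vector $g$ with independent centred sub-Gaussian coordinates of variance one,
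$$\mathbb P\big(|g^TFg-\operatorname{Tr}F|>y\big)\le2\exp\big(-c\min(y^2/\|F\|_{\rm HS}^2,\ y/\|F\|)\big).$$
Let $F$ and $W$ be predictable matrices of sizes $N\times N$ and $N\times r$. It follows that the bounds
$$|x^TFx-\operatorname{Tr}(\Sigma F)|\le N\epsilon\|F\|,\qquad |W^Tx|\le\sqrt N\epsilon\|W\|\tag{C.1}$$
fail with conditional probability at most $Ce^{-cN\epsilon^2}$. A step is *regular* if (C.1) holds for $F=I$, for $W=U$, and for the finitely many other matrices used in the argument at hand. With overwhelming probability all steps are regular.

We write $Z=O_2(f)$ if $Z$, multiplied by the indicator of a regular step, has conditional sub-Gaussian norm at most $Cf$. We define $O_1(f)$ in the same way with the sub-exponential norm. For vectors and matrices the notation refers to $\langle e,Z\rangle$ and $\langle e,Ze'\rangle$, uniformly over predictable unit vectors. Thus $x=O_2(1)$ and $O_2(f)O_2(f')=O_1(ff')$. The conditional mean of an $O_1(f)$ term has norm $O(f)$.

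Increments are multiplied by this indicator before conditional means are taken. They are also set to zero when a predictable bound, already known to be overwhelming, fails. The first modification changes means of polynomials in $x$ by $N^Ce^{-cN\epsilon^2}$, which is absorbed in every error below.

**Lemma 3.** *Suppose that the increments of an adapted symmetric $r\times r$ process are $O_1(f(t)/N)$, with $f$ deterministic. With overwhelming probability, its martingale part has at all times norm at most*
$$C\epsilon\Big(\int f^2dt\Big)^{1/2}+C\epsilon^2\max f,$$
*the integral and maximum being taken up to that time.*

*Proof.* Fix a unit vector. The centred increments $Z$ of the associated quadratic form satisfy $\mathbb E[e^{yZ}\mid\text{past}]\le e^{Cy^2f^2/N^2}$ for $|y|\le cN/f$. Multiplying these bounds and applying Markov's inequality gives the estimate with failure probability $2e^{-N\epsilon^2}$. We take a union bound over times and over a $1/4$-net of size $9^r$, using $r=o(N\epsilon^2)$. ∎

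#### C.2 A Priori Bounds

Put $a:=U^Tu$ and $q:=|a|^2=\sum_i\langle\tilde v_i,u\rangle^2$.

**Lemma 4.** *Let $F=\Pi F\Pi$ be deterministic and symmetric. With overwhelming probability, for all $t\ge t_0$,*
$$c\ell\le K\le C\ell,\qquad \|B(F)-\operatorname{tr}(\Sigma F)\|\le C\|F\|\frac\ell\mu,\qquad q\le Ct .$$

*Proof.* Let $X$ be the $Nt\times N$ matrix of samples. For a unit vector $e$, the vector $\sum_ke_kg_k$ has independent sub-Gaussian coordinates of variance one. Apply Hanson-Wright on a net of size $9^{Nt}$. For any deterministic symmetric $F'$ we get, with overwhelming probability,
$$\frac1N\big\|XF'X^T-\operatorname{Tr}(\Sigma F')\big\|\le C\|F'\|(\sqrt{t'}+t'),\qquad t':=\max(t,\epsilon^2).\tag{C.2}$$
Since $\tilde R_t\le R_t$, the case $F'=I$ gives $K\le C\ell$.

The columns of $U$ lie in the span of the samples, so $U=X^TW/\sqrt N$ for some $W$. For $t\le c$, (C.2) gives $\|W\|^2\le2$. Applying (C.2) to $F'=F-\operatorname{tr}(\Sigma F)$ then proves the second claim. For $t\ge c$ that claim is trivial.

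For the lower bound on $K$, put $\epsilon_1:=\sqrt\phi\,\epsilon$ and $y_0:=1-2\epsilon_1$. By (C.2), $\tilde\lambda_r\ge1-\epsilon_1$ at time $\kappa$, and $\tilde\lambda_r$ never decreases. The nonzero eigenvalues before truncation are those of the Gram matrix
$$\mathcal G=\begin{pmatrix}\Lambda&\Lambda^{1/2}\xi/\sqrt N\\ \xi^T\Lambda^{1/2}/\sqrt N&|x|^2/N\end{pmatrix}.$$
Let $J:=(\Lambda/(\Lambda-y_0))^{1/2}$, so that $J^2\le1/\epsilon_1$. On a regular step,
$$|x|^2/N-y_0-|J\xi|^2/N\ge2\epsilon_1-2\epsilon-\epsilon^2/\epsilon_1\ge0 .$$
Hence $\mathcal G-y_0\ge S^TS$, where $S:=\big((\Lambda-y_0)^{1/2}\ \ J\xi/\sqrt N\big)$. The ordered eigenvalues of $\Lambda^+$ therefore dominate those of $y_0+SS^T=\Lambda+J\xi\xi^TJ/N$. In this proof only, we rotate each new frame so that
$$\Lambda^+\ge\Lambda+J\xi\xi^TJ/N .$$

Fix $t\ge t_0$. At all earlier times $\Lambda\le\|R_t\|\le1+C\ell(t)$. The conditional mean of $J\xi\xi^TJ$ thus satisfies $JBJ\ge c_0J^2\ge c\,\mu(t)/\ell(t)$. Lemma 3 with $f=1/\epsilon_1$ gives
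$$\tilde\lambda_r\ge1-\epsilon_1+c(t-\kappa)\frac\mu\ell-C\sqrt{t/\phi}.$$
Since $t\mu/\ell\asymp\ell$ and both errors are $o(\ell)$, we obtain $K\ge c\ell$.

Finally $q\le\langle u,R_tu\rangle/\tilde\lambda_r\le Ct$, by Bernstein's inequality. ∎

#### C.3 Expanding the Increments

From time $t_0$ on we use the frames of Lemma 1. Put $\zeta:=\langle u,x_\perp\rangle$.

**Lemma 5.** *Suppose $t\ge t_0$ and $c\ell\le K\le C\ell$. On a regular step,*
$$\eta=K^{-1}\xi+O_2\Big(\frac\epsilon{\ell^2}\Big),\qquad p=x_\perp-\tfrac12UK^{-1}\xi+O_2\Big(\frac{\epsilon\mu}{\ell^2}\Big),\qquad\frac{|p-x|}{\sqrt N}\le\frac{C\epsilon\mu}\ell.\tag{C.3}$$
*Moreover, for deterministic symmetric $F=\Pi F\Pi$ with $\|F\|\le1$:*

*(a) $N(K^+-K)=O_1(\mu/\ell)$, with conditional mean $\mathcal D_K+O(\epsilon\mu/\ell^2)$.*

*(b) $N(B^+(F)-B(F))=O_1(\mu/\ell^2)$, with conditional mean $\mathcal D(F)+O(\epsilon\mu/\ell^3)$.*

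*(c) $N(a^+-a)=\zeta K^{-1}\xi+O_1((\epsilon+|a|)/\ell^2)$, with conditional mean*
$$K^{-1}(\sigma_1-B)a-\tfrac12K^{-1}BK^{-1}a+O\big(\epsilon(\epsilon+|a|)\mu/\ell^3\big).$$

*Proof.* Let $\varpi:=|x|^2/N-1$, so that $|\varpi|\le2\epsilon=o(\ell)$. Lemma 1 applies and gives
$$\chi=O(\epsilon^2/\ell),\qquad \gamma=1+O(\epsilon^2/\ell^2),\qquad y=1+\varpi+O(\epsilon^2\mu/\ell)=1+O(\epsilon).$$
In the series $\eta=\sum_{n\ge0}(y-1)^nK^{-n-1}\xi$, the $n$-th term is $O_2((C\epsilon/\ell)^n/\ell)$. This proves the first estimate in (C.3), and also
$$\eta=K^{-1}\xi+\varpi K^{-2}\xi+O_2(\epsilon^2\mu/\ell^3).\tag{C.4}$$
By (2.1), $p=c_1x_\perp-c_2U\eta$ with $c_1=1+O(\epsilon^2\mu/\ell^2)$ and $c_2=\frac12+O(\epsilon\mu/\ell)$. The rest of (C.3) follows.

The conditional means of $\xi\xi^T$ and $x_\perp\xi^T$ are $B$ and $\Sigma U-UB$. Inserting (C.3) in (2.2) proves (a). For (b), insert (C.3) and (C.1) in the identity
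$$N(B^+(F)-B(F))=2\operatorname{sym}(U^TFp\,\eta^T)+\frac{p^TFp}N\,\eta\eta^T .$$

For (c), we have $N(a^+-a)=c_1\zeta\eta-c_2\langle\eta,a\rangle\eta$. By (C.4) this equals
$$\zeta K^{-1}\xi+\varpi\zeta K^{-2}\xi-\tfrac12K^{-1}\xi\xi^TK^{-1}a+O_1\big(\epsilon(\epsilon+|a|)\mu/\ell^3\big).$$
The conditional mean of $\zeta\xi$ is $(\sigma_1-B)a$. For symmetric $P$ and $P'$,
$$\operatorname{Cov}(g^TPg,g^TP'g)=2\operatorname{Tr}(PP')+\sum_i\mathsf k_iP_{ii}P'_{ii},\tag{C.5}$$
where the $\mathsf k_i$ are the fourth cumulants of the coordinates. Take $P=\Sigma/N$ and $P'$ of rank at most two. Since $\mathbb E\varpi=O(1/N)$, the conditional mean of $\varpi\zeta\xi$ is $O(1/N)=O(\epsilon^2)$. ∎

### D. Stability of the Scalar Solution

Define
$$\Delta:=\|B-b\|+\frac{\|K-\ell\|}\ell+q,\qquad \iota:=\sqrt{\bar\sigma-b}+\frac1\mu,\qquad\Theta:=\frac{e^{2\bar\sigma s}}{\mu^2},\qquad\Theta_1:=\frac{e^{2\sigma_1s}}{\mu^2}.$$
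By Lemma 4, $\Delta\le C$. By Lemma 2, $d\log\Theta/ds=2(\bar\sigma-b)\in[0,C\iota]$, and $\iota\to0$ as $\min(t,N)\to\infty$. With one outlier, $d\log\Theta_1/ds\ge c$.

**Proposition 1.** *The following holds with overwhelming probability. Without outlier, $\Delta\le C\phi\ell_0\mu/\ell$ for all $t\ge t_0$. With one outlier, let $\Omega\ge1$ and suppose that $q\le\ell_0+\Omega\kappa\Theta_1$ and $\Omega\kappa\Theta_1\le c$ on $[t_0,\bar t]$, for a small enough constant $c$. Then on this interval*
$$\Delta\le C\big(\phi\ell_0\mu/\ell+\Omega\kappa\Theta_1\big).\tag{D.1}$$

We argue by induction on $\bar t$, under the additional hypothesis
$$\int_{t_0}^{\bar t}\sqrt\Delta\,ds\le1.\tag{D.2}$$
This involves only steps before $\bar t$. We will show that it implies (D.1) up to and including $\bar t$, where the term in $\Omega$ is absent if there is no outlier. The integral in (D.2) at the next step is then at most $C\sqrt{\phi\ell_0}\,L+C\sqrt{\Omega\kappa\Theta_1}\le1$, which closes the induction. The probabilistic estimates used below do not rely on (D.2).

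#### D.1 The Eigenvalues

Let $E:=K-\ell$ and let $\mathcal M$ be the martingale part of $K$. Lemmas 3 and 5(a) give $\|\mathcal M\|\le C\epsilon\sqrt{L+t}$. Using $K^{-1}-\ell^{-1}=-K^{-1}E/\ell$ and (2.5), we find
$$E^+=\Big(I-\frac{bK^{-1}}{N\ell}\Big)E+\mathcal M^+-\mathcal M+\frac1NO\Big(\frac\mu\ell\|B-b\|+\frac{\epsilon\mu}{\ell^2}\Big).$$
The first factor has norm at most one. The recursion for $E-\mathcal M$ therefore yields
$$\|E\|\le C\ell_0+\|\mathcal M\|+C\int\frac{\|\mathcal M\|}{\ell^2}\,dt+C\epsilon L+C\int\|B-b\|\,d\ell .$$
Consequently,
$$\frac{\|K-\ell\|}\ell\le\frac{C\ell_0\mu}\ell+\frac C\ell\int_{\ell_0}^\ell\|B-b\|\,d\ell'.\tag{D.3}$$

#### D.2 The Quadratic Forms

Replacing $K$ and $B$ by $\ell$ and $b$ in (2.3) gives
$$\mathcal D_0(F):=\frac1\ell B(\Sigma F+F\Sigma)-\frac{\dot w}wB(F)+\frac b{\ell^2}\operatorname{tr}(\Sigma F).$$
To bound the difference, write
$$(\Sigma U-UB)K^{-1}-\ell^{-1}(\Sigma-b)U=(\Sigma-b)U(K^{-1}-\ell^{-1})-U(B-b)K^{-1}.$$
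Let $\Gamma:=\Pi(\bar\sigma-\Sigma)\ge0$. Then
$$B=\bar\sigma+(\sigma_1-\bar\sigma)aa^T-B(\Gamma).\tag{D.4}$$
Hence $\|\Gamma U\|^2\le C\|B(\Gamma)\|\le C(\bar\sigma-b+\Delta)$, and so $\|\Pi(\Sigma-b)U\|\le C(\iota+\sqrt\Delta)$. We bound the last term of $\mathcal D(F)-\mathcal D_0(F)$ with the second estimate of Lemma 4. Altogether,
$$\|\mathcal D(F)-\mathcal D_0(F)\|\le\frac{C\Delta}\ell\Big(\|F\|(\iota+\sqrt\Delta)+\|B(F)\|\Big).\tag{D.5}$$

Now fix $F=\Pi F\Pi$ with $\|F\|\le1$ and $\langle F\rangle_{\bar t}=0$. With $\bar s:=s(\bar t)$, set for $t\le\bar t$
$$F_t:=e^{(\bar s-s)\Sigma}Fe^{(\bar s-s)\Sigma},\qquad n_t:=e^{2\bar\sigma(\bar s-s)}\ge\|F_t\|,\qquad H_t:=w\big(B(F_t)-\langle F_t\rangle_t\big).$$
By (2.5), $\frac d{dt}\big(w\langle F_t\rangle_t\big)=\dot\ell\operatorname{tr}(\Sigma F_t)$. Integrate this backwards from $\bar t$, using $d\log\mu/ds\le\bar\sigma$. We get $w|\langle F_t\rangle_t|\le Cn_t\mu$. Since also $|\langle F_t\rangle_t|\le n_t$,
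$$|\langle F_t\rangle_t|\le Cn_t/\mu\le Cn_t\iota.\tag{D.6}$$
This gain, which comes from centring $F$, is what allows long times.

The drift of $H$ would vanish if $\mathcal D$ were equal to $\mathcal D_0$. The error from discretising time is $O(wn_t\mu^2/(N\ell^4))$ per unit time, and it is absorbed in the remainder of Lemma 5(b). By (D.5) and (D.6), the drift of $H$ therefore has norm at most
$$\frac{C\Delta}\ell\Big(wn_t(\iota+\sqrt\Delta)+\|H_t\|\Big)+C\,wn_t\frac{\epsilon\mu}{\ell^3}.$$

We have $wn_t=e^{2\bar\sigma\bar s}\ell/(\mu\Theta)$ and $\Theta\ge1$. So the last term integrates to at most $C\epsilon Le^{2\bar\sigma\bar s}$. Lemma 3 with $f=e^{2\bar\sigma\bar s}/\ell$ gives the same bound for the martingale part of $H$. Also $\|H_{t_0}\|\le C\ell_0e^{2\bar\sigma\bar s}$. Since (D.2) implies $\int\Delta\,ds\le C$, Gronwall's lemma removes the term $\|H_t\|$. Dividing by $w(\bar t)$, we obtain at time $\bar t$
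$$\|B(F)\|\le C\ell_0\Theta\frac\mu\ell+C\,\Theta\int_{t_0}^{\bar t}\frac{(\iota+\sqrt\Delta)\Delta}\Theta\,ds .$$

Let $\bar q$ be the running maximum of $q$ from $t_0$. Define the nondecreasing function
$$\Xi:=\ell_0\Theta+\bar q+\Theta\int_{t_0}^t\frac{(\iota+\sqrt\Delta)\Delta}\Theta\,ds .$$
For a general bounded $F=\Pi F\Pi$, apply the last estimate to $F-\langle F\rangle_{\bar t}\,\Pi$ and use $B(\Pi)=I-aa^T$. A union bound over pairs of times gives, up to time $\bar t$,
$$\|B(F)-\langle F\rangle_t\|\le C(\ell_0/\ell+\Xi).\tag{D.7}$$

#### D.3 Closing the System

Take $F=\Pi\Sigma$ in (D.7) and combine with (D.3). This gives $\Delta\le C(\ell_0L/\ell+\Xi)$. Inserting it in the definition of $\Xi$, we get
$$\frac\Xi\Theta\le C\ell_0L^2+\frac{\bar q}\Theta+C\int(\iota+\sqrt\Delta)\frac\Xi\Theta\,ds .$$
We apply Gronwall's lemma, using (D.2) and $\iota\to0$. For every fixed $\upsilon>0$ and large $N$,
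$$\Xi(s)\le C_\upsilon\ell_0L^2e^{\upsilon s}+\bar q(s)+C_\upsilon\int_{s(t_0)}^se^{\upsilon(s-s')}\,\bar q(s')\,ds' .$$
Since $s\le CL$, we can choose $\upsilon$ so that $L^2e^{\upsilon s}\le\phi$. With one outlier we also take $\upsilon$ below half the growth rate of $\Theta_1$. Then $\Xi\le C(\phi\ell_0+\Omega\kappa\Theta_1)$, the last term being absent without outlier. This proves Proposition 1.

Without outlier, Proposition 1 and (D.7) bound the left side of Theorem 1 by $C\phi\ell_0\le C\kappa^{1/2-5\delta/2}$ for $t\ge t_*$. As $\delta$ is arbitrary, Theorem 1 follows. ∎

### E. Overlaps with the Sample Eigenvectors

We prove Theorem 2. Write $\bar t=M/N$ for the final time and $\bar s=s(\bar t)$, and fix $z<0$.

#### E.1 The Characteristic

The equation $\mathsf c=1+\operatorname{tr}\big(\mathsf c\Sigma(z-\bar t\mathsf c\Sigma)^{-1}\big)$ has a unique positive solution, because its right side decreases in $\mathsf c$. Set
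$$G_t:=\big(z-R_t-(\bar t-t)\mathsf c\Sigma\big)^{-1},\qquad\bar G:=G_0 .$$
These matrices are negative definite with norm at most $1/|z|$, and $\mathsf c=(1-\operatorname{tr}(\Sigma\bar G))^{-1}$. In one step,
$$G^+=\hat G-\frac{\mathsf c}N\hat G\Sigma\hat G+O(N^{-2}),\qquad\hat G:=G+\frac{Gxx^TG}{N-x^TGx}.\tag{E.1}$$
For bounded deterministic $F$, on a regular step,
$$N\operatorname{tr}\big(F(G^+-G)\big)=\operatorname{tr}(FG\Sigma G)\Big(\frac1{1-\operatorname{tr}(\Sigma G)}-\mathsf c\Big)+O(\epsilon).$$
Apply Gronwall's lemma with $F=\Sigma$, then return to general $F$. With overwhelming probability,
$$\operatorname{tr}(FG_t)=\operatorname{tr}(F\bar G)+O(\epsilon),\qquad t\le\bar t.\tag{E.2}$$

#### E.2 The Equation on the Overlaps

On bounded functions $A$ of $\Sigma$, define the bounded operator
$$\mathcal LA:=\Sigma\big(A+\mathsf c\operatorname{tr}(\Sigma\bar GA)\big).$$
It is symmetric for the bilinear form $\operatorname{tr}(\bar GAA')$. Put
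$$A_t:=e^{(\bar s-s)\mathcal L}I,\qquad Z:=A_tU,\qquad S_t:=Z^TG_tZ .$$
At the final time $S_{\bar t}=U^T(z-R_{\bar t})^{-1}U$.

Fix a small $t_*>0$. On $[t_*,\bar t]$, Proposition 1 gives $\Delta=O(\epsilon')$, where $\epsilon':=\phi\ell_0$. By (2.1) and (C.3),
$$Z^+=Z+\frac{Ap\eta^T}N-\frac{(\mathcal LA)U}{N\ell}+O\Big(\frac\epsilon N\Big),$$
$$\eta=\frac\xi\ell+O_2(\epsilon'),\qquad p=x-\Big(1+\frac1{2\ell}\Big)U\xi+O_2(\epsilon').$$
On a regular step, $\|Z^+-Z\|$ and $\|(\hat G-G)Z\|$ are $O(\epsilon)$. From (C.1), (C.3) and (E.2),
$$Z^T\hat GAp=Z^TG\big(A+\mathsf c\operatorname{tr}(\Sigma\bar GA)\big)x-\Big(1+\frac1{2\ell}\Big)S\xi+O_2(\epsilon'),$$
$$\frac1Np^TA\hat GAp=\operatorname{tr}(\Sigma\bar GA^2)+\mathsf c\,\big(\operatorname{tr}(\Sigma\bar GA)\big)^2+O(\epsilon)=\operatorname{tr}(\bar GA\,\mathcal LA)+O(\epsilon).$$
Expanding $S^+$ with (E.1) gives
$$\begin{aligned}N(S^+-S)={}&\mathsf c\,Z^TG(xx^T-\Sigma)GZ-\frac2\ell\operatorname{sym}\big(Z^TG(\mathcal LA)U\big)\\&+2\operatorname{sym}\big(Z^T\hat GAp\,\eta^T\big)+\frac{p^TA\hat GAp}N\,\eta\eta^T+O_1(\epsilon').\end{aligned}$$

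The first term is centred. Since $x\xi^T$ has conditional mean $\Sigma U$, the second term cancels part of the mean of the third. The remaining drift is
$$-\frac{\dot w}wS+\frac b{\ell^2}\operatorname{tr}(\bar GA\,\mathcal LA)+O(\epsilon').$$
The martingale part of $wS$ is $O(\epsilon)$ by Lemma 3. By the symmetry of $\mathcal L$, we have $\operatorname{tr}(\bar GA\,\mathcal LA)=\operatorname{tr}(\bar G\,\mathcal Le^{2(\bar s-s)\mathcal L}I)$. Therefore
$$w(\bar t)S_{\bar t}=w(t_*)S_{t_*}+\int_{\ell(t_*)}^{\ell(\bar t)}\operatorname{tr}\big(\bar G\,\mathcal Le^{2(\bar s-s)\mathcal L}I\big)\,d\ell+O(\epsilon').$$
The matrix $S_{t_*}$ is bounded uniformly in $t_*$. Letting $N\to\infty$ and then $t_*\to0$, we conclude that, in probability,
$$\big\|U^T(z-R_{\bar t})^{-1}U-\operatorname{tr}\big(\bar G\;V(\mathcal L,\bar t)I\big)\big\|\longrightarrow0.\tag{E.3}$$

#### E.3 The Contour Integral

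The function $V(\cdot,\bar t)$ is entire, so by Cauchy's formula it suffices to compute the resolvent of $\mathcal L$. For large complex $\sigma$, put $J_n:=\operatorname{tr}\big(\Sigma^n\bar G(\sigma-\Sigma)^{-1}\big)$. Since $\mathcal L$ is a rank-one perturbation of multiplication by $\Sigma$,
$$\operatorname{tr}\big(\bar G(\sigma-\mathcal L)^{-1}I\big)=J_0+\frac{\mathsf cJ_1^2}{1-\mathsf cJ_2}.$$
Define $\psi$ and $\mathcal Z$ for the moment with $\operatorname{tr}$ and $\bar t$, and put $\omega:=z/(\bar t\mathsf c)$. The equation for $\mathsf c$ is then $\mathcal Z(\omega)=z$, which also shows that this equation has a unique negative solution. Partial fractions give
$$J_0=\frac{\frac{1+\psi(\omega)}\omega-\frac{1+\psi(\sigma)}\sigma}{\bar t\mathsf c(\sigma-\omega)},\qquad J_1=\frac{\psi(\omega)-\psi(\sigma)}{\bar t\mathsf c(\sigma-\omega)},\qquad1-\mathsf cJ_2=\frac{\mathcal Z(\sigma)-z}{\bar t(\sigma-\omega)}.$$
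Substituting $\psi(\omega)=z/\omega-\bar t$ and $\psi(\sigma)=\mathcal Z(\sigma)/\sigma-\bar t$, we find
$$\operatorname{tr}\big(\bar G(\sigma-\mathcal L)^{-1}I\big)=\frac{1-\bar t}{z\sigma}+\frac{\bar t+\psi(\sigma)}{\mathcal Z(\sigma)-z}\Big(\frac1\omega-\frac1\sigma\Big).$$
The first term does not contribute to Cauchy's formula, because $V(0,\bar t)=0$. By Lemma 2, the scalar in (E.3) converges to the right side of (3.1).

With overwhelming probability, the measures in Theorem 2 are supported in a fixed compact subset of $[0,\infty)$. Convergence of their Stieltjes transforms for $z<0$ therefore implies weak convergence. ∎

### F. Recovery of the Outlier

We prove Theorem 3, with $D>1/(2\theta)$ fixed.

#### F.1 The Time Scale

Put
$$\Psi:=\frac{e^{\sigma_1s}}{\sqrt w},\qquad v_*:=\sigma_1\int_0^\infty e^{-2\sigma_1s}\,d\ell .$$
Then $\Psi^2=\Theta_1\mu/\ell$. Since $s\le\ell$ and $e^{-2\sigma_1s}\le\mu^{-2}$, we have $v_*\asymp1$ and $V(\sigma_1,t)=(v_*+O(1/\mu))\Psi^2$. By Lemma 2,
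$$\frac{d\log\Theta_1}{d\log t}=\frac{2(\sigma_1-b)t}\ell\longrightarrow2\theta\qquad\text{as }\min(t,N)\to\infty .$$
Hence $T=\kappa^{-1/(2\theta)+o(1)}$.

Choose $\varrho=\varrho_N\to0$ so slowly that $\varrho\ge1/L$ and, for all $t\ge\sqrt T$,
$$|\sigma_1-(1+\theta)\sigma_+|+|\bar\sigma-\sigma_+|+|b-\sigma_+|+|\ell/t-\sigma_+|\le\varrho^\theta .$$
Every positive power of $\kappa$ is eventually smaller than every power of $\varrho$. Set
$$t_1:=\kappa^{3/4},\qquad\ell_1:=\ell(t_1)\asymp\kappa^{3/8},\qquad t_2:=\varrho T,\qquad\Omega:=\varrho^{-\theta}.$$
Integrating the logarithmic derivative above from $t_2$ to $T$ gives
$$\kappa v_*\Psi^2(t_2)=(1+o(1))\,\varrho^{2\theta}.\tag{F.1}$$

#### F.2 The Linear Phase

On $[t_1,t_2]$ let $\alpha:=a/\Psi$, and stop at the first time that $|\alpha|^2>\Omega\kappa$. By Lemma 4, $q\le Ct_1$ on $[t_0,t_1]$, and
$$|\alpha_{t_1}|^2\le Ct_1\ell_1=o(\kappa).$$
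Before stopping, $q\le\ell_0+2\Omega\kappa\Theta_1$ and $\Omega\kappa\Theta_1\le C\varrho^\theta$. So (D.1) holds with overwhelming probability, and we also stop if it fails. In particular $\Delta=O(\varrho^\theta)$ from $t_1$ until stopping.

We have $\dot\Psi/\Psi=(\sigma_1-b)/\ell-b/(2\ell^2)$. By Lemma 5(c), the total drift of $\alpha$ is at most
$$C\sqrt{\Omega\kappa}\int\Big(\Delta+\frac\epsilon\ell\Big)\frac{d\ell}\ell+C\epsilon^2\int\frac{d\ell}{\ell^2\Psi}\le C\sqrt{\Omega\kappa}\,\varrho^\theta+C\epsilon^2\ell_1^{-1/2}=o(\sqrt\kappa).$$

Let $\mathcal N$ be the stopped martingale with increments $d_j=\varsigma_j\big(\zeta\xi-\mathbb E[\zeta\xi\mid\text{past}]\big)$, where $\varsigma_j:=1/(N\ell\Psi^+)$. These weights satisfy
$$\sum_j\varsigma_j^2\le\frac CN,\qquad\max_j\varsigma_j^2\le\frac C{N^2\ell_1}=o\Big(\frac1N\Big).\tag{F.2}$$
By Lemma 5(c), the rest of the martingale part of $\alpha$ has second moment at most
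$$C\kappa\,\mathbb E\int\Big(\Delta^2+\frac{\epsilon^2+q}{\ell^2}\Big)e^{-2\sigma_1s}\,d\ell\le C\kappa\Big(\varrho^{2\theta}+\frac{\epsilon^2+\Omega\kappa}{\ell_1^2}\Big)=o(\kappa).$$
Doob's inequality now gives $\alpha=\mathcal N+o(\sqrt\kappa)$ in probability, uniformly up to and including the stopping time. It also gives $\mathbb E\max|\mathcal N|^2\le C\kappa$. As $\Omega\to\infty$, the process reaches $t_2$ unstopped with probability tending to one.

Define $\hat a_0:=\varrho^{-\theta}a_{t_2}$ and $Y_N:=|\hat a_0|^2$. By (F.1), this sequence is tight and
$$Y_N=\frac{|\mathcal N_{t_2}|^2}{\kappa v_*}+o(1)\quad\text{in probability.}$$

We have $\zeta=\langle\sqrt{\sigma_1}\,u-\Sigma^{1/2}Ua,\,g\rangle$. By (C.5), the conditional covariance of $\zeta\xi$ is $\sigma_1b+O(|a|+\Delta+\|u\|_\infty^2)$ in operator norm, and the last error is absent for Gaussian data. The predictable covariance of $\mathcal N_{t_2}$ is therefore, in probability,
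$$\frac{1+o(1)}N\int_{t_1}^{t_2}\frac{\sigma_1b}{\ell^2\Psi^2}\,dt=\frac{v_*+o(1)}N .$$

*Fixed $r$.* We use the martingale central limit theorem [14, Chapter 3]: a martingale array satisfying the conditional Lindeberg condition, whose predictable covariance converges in probability to a constant, is asymptotically Gaussian. The Lindeberg condition follows from (F.2) and bounded fourth moments. Thus $Y_N$ converges in law to $\chi_r^2/r$.

*Growing $r$.* Write $|\mathcal N|^2=\sum_j|d_j|^2+2\sum_j\langle\sum_{i<j}d_i,d_j\rangle$. The second sum is centred, with variance at most $C\kappa/N=C\kappa^2/r$. The first differs from the trace of the predictable covariance by a martingale of variance at most $Cr^2\sum\varsigma_j^4=o(\kappa^2)$. Thus $Y_N\to1$.

#### F.3 The Nonlinear Phase

For $\tau=t/T\in[\varrho,\tau_*]$, put $\hat K:=K/(\sigma_+t)$ and $\hat a:=\tau^{-\theta}a$. Let $m$ be the running maximum of $\|B(\Gamma)\|$ from $t_2$. At time $t_2$, (D.1) and (D.4) give $m\le C\varrho^\theta$ and $\hat K=I+O(\varrho^\theta)$.

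Lemma 3, Lemma 5(a),(c) and (D.4) give, uniformly and in probability,
$$\hat K(\tau)=I+\frac\theta\tau\int_\varrho^\tau aa^T\,d\tau'+O(\varrho^\theta+m),\tag{F.3}$$
$$\hat a(\tau)=\hat a_0+\theta\int_\varrho^\tau\big[(1-q)\hat K^{-1}-I+O(\varrho^\theta+m)\big]\,\hat a\,\frac{d\tau'}{\tau'}+o(1).\tag{F.4}$$
In (F.4), the martingale part has second moment at most $C\varrho^{-2\theta}\kappa/t_2$, and the drift terms of order $\ell^{-2}$ contribute $O(\varrho^{-\theta}/t_2)$. Without errors, these are the equations of dynamical low-rank approximation [16].

To control $m$, note that
$$\mathcal D(\Gamma)=2\operatorname{sym}\big[\big(B(\Gamma)(\bar\sigma-B)-B(\Gamma^2)\big)K^{-1}\big]+O(\ell^{-2}).$$
We have $0\le B(\Gamma^2)\le CB(\Gamma)$. Replace $K^{-1}$ by $\ell^{-1}$ in the term containing $B(\Gamma^2)$, and drop the resulting negative matrix. In the order of symmetric matrices,
$$\mathcal D(\Gamma)\le Cm\,\frac{\Delta+\varrho^\theta}\ell+\frac C{\ell^2}.$$
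The martingale part of $B(\Gamma)$ is $O(\epsilon)$ by Lemma 3. Since $B(\Gamma)\ge0$, Gronwall's lemma gives
$$m\le C\varrho^\theta\exp\Big(C\int_\varrho^\tau(\Delta+\varrho^\theta)\frac{d\tau'}{\tau'}\Big).\tag{F.5}$$

We now solve the system without errors. Let $k:=\big(Q/(1-Q)^{1+\theta}\big)^{1/(2\theta)}$. Equation (3.2) says that $Q'=2\theta Q(1-Q)/k$, and this implies $k'=1+\theta Q$. Thus
$$Q'=\frac{2\theta Q(1-Q)}{\tau+\theta\int_0^\tau Q},$$
and $Q(\tau)/\tau^{2\theta}$ decreases from the value $1$. Let $e$ be a unit vector with $\hat a_0=\sqrt{Y_N}\,e$, and put
$$q^*:=Q\big(Y_N^{1/(2\theta)}\tau\big),\qquad\hat a^*:=\tau^{-\theta}\sqrt{q^*}\,e,\qquad\hat K^*:=I+\Big(\frac\theta\tau\int_0^\tau q^*\Big)ee^T .$$
These solve (F.3) and (F.4) without errors and with lower limit $0$.

By tightness we may work on an event $Y_N\le C$. Changing the lower limit to $\varrho$ then costs $O(\varrho^{2\theta})$. Let $\mathsf d$ be the running maximum of $|\hat a-\hat a^*|$, and stop when $\mathsf d>1$ or $m>\varrho^{\theta/2}$. Before this time $q\le C\tau^{2\theta}$, so (F.3) and (D.4) give $\Delta\le C(\tau^{2\theta}+\varrho^{\theta/2})$. By (F.5), $m\le C\varrho^\theta$ up to and including the stopping time. Moreover,
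$$|q-q^*|+\|\hat K-\hat K^*\|\le C\tau^{2\theta}\,\mathsf d+C\varrho^\theta .$$
We have $\|\hat K^{-1}\|\le C$ by Lemma 4, and $(1-q^*)(\hat K^*)^{-1}-I=O(\tau^{2\theta})$. Subtracting the two versions of (F.4) therefore gives
$$\mathsf d(\tau)\le o(1)+C\int_\varrho^\tau\mathsf d(\tau')\,\tau'^{\,2\theta-1}\,d\tau' .$$
The kernel is integrable at zero, so $\mathsf d=o(1)$ and no stopping occurs. Hence, uniformly on $[\varrho,\tau_*]$,
$$a=\sqrt{q^*}\,e+o(1),\qquad\hat K=\hat K^*+o(1).$$
For $1\le t\le t_2$, both $q$ and $q^*$ are $o(1)$. This proves the statement on $q=\sum_i\langle\tilde v_i,u\rangle^2$.

Finally, $e$ is the leading eigenvector of $\hat K^*$. Its spectral gap is at least $\theta q^*/(1+2\theta)$, because $Q(\tau)/\tau^{2\theta}$ decreases. Fix $\upsilon>0$. Where $q^*\ge\upsilon$, we get $\tilde v_1=\pm Ue+o(1)$, and so $\langle\tilde v_1,u\rangle^2=q^*+o(1)$. Elsewhere $\langle\tilde v_1,u\rangle^2\le q\le\upsilon+o(1)$. Letting $\upsilon\to0$ completes the proof. ∎
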